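# On the Aloha stability region and throughput–fairness tradeoff at small per-user rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case service rates of slotted Aloha on the collision channel define a classical inner bound on its stability region, long conjectured to be tight. We prove the conjecture for independent Bernoulli arrivals whenever no single user's rate exceeds an absolute constant $\varepsilon_0>0$: such a rate vector can be stabilized if and only if it lies in the interior of the bound. The number of users, the total rate, and the contention probabilities are unrestricted. Consequently, for all sufficiently large $n$, the throughput–fairness tradeoffs that Xie and Weber computed over the inner bound are exact for the queueing system itself, up to a fixed throughput larger than $1/e$. This holds for $\alpha$-fairness with $\alpha\ge1$ and for Jain's index, where it covers all but a bounded number of the $n-1$ arcs of the curve. The proof uses entropy production relative to independent queues. We do not compute $\varepsilon_0$, and we do not settle the conjecture for larger individual rates.

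## I. Introduction

We study which arrival rates can be stabilized by $n$ buffered users running slotted Aloha on a collision channel, and how fairly a given throughput can be divided among them. A user with an empty queue is silent, so each queue's service rate depends on all the others. The usual simplification treats every queue as nonempty and yields an inner bound $\Lambda$ on the stability region $\Lambda_A$. The two sets are conjectured to agree up to their boundary [2], [3], [6].

Xie and Weber [1] determined the throughput–fairness tradeoff over $\Lambda$, which they used as a proxy because $\Lambda_A$ is unknown. Their curves describe the queueing system only if no choice of contention probabilities can exploit empty queues to do better.

An approximate converse does not decide this. The throughput at Jain index $t/n$ is $(1-1/t)^{t-1}=1/e+\Theta(1/t)$. Thus the whole part of the curve with fairness bounded away from zero lies within $O(1/n)$ of $1/e$. We give a converse with no error term, for independent Bernoulli arrivals with small individual rates.

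### A. Related work

Tsybakov and Mikhailov [2] solved the stability problem for two users, and for $n$ users with a common rate and a common contention probability. Rao and Ephremides [3] introduced dominant systems and pointed out the resemblance to the capacity region of the collision channel without feedback, which is $\Lambda$ [9]. Szpankowski [5] gave a stability criterion in terms of unknown joint probabilities of empty queues. Kompalli and Mazumdar [8] gave explicit bounds. Luo and Ephremides [6] derived the conjecture from an unproved sensitivity monotonicity property.

Two results are closest to ours. Anantharam [4] proved the conjecture for every $n$ under a particular arrival law that is correlated across users, using Harris's correlation inequality. That argument does not transfer to independent arrivals: at most one packet departs per slot, so the increments of two backlogged queues are negatively correlated. Bordenave, McDonald and Proutiere [7] treated independent arrivals by mean field analysis. They considered finitely many user classes, with rates and contention probabilities of order $1/n$, and located the stability boundary up to a relative error that vanishes as $n\to\infty$. Our result is exact at finite $n$ and covers all contention probabilities and all ratios between rates.

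Our tools have standard origins. These are entropy production and time reversal [14], [15], relative entropy with respect to a product measure [16], and summation by parts as in the Stein–Chen method [17].

### B. Outline and contributions

All results assume independent Bernoulli arrivals.

- Theorem 1 determines $\Lambda_A$ exactly, boundary included, within the cube $[0,\varepsilon_0]^n$.
- Theorems 2 and 3 show that the Jain and $\alpha$-fair ($\alpha\ge1$) tradeoffs of [1] are exact for large $n$, up to a fixed throughput above $1/e$.

The constant $\varepsilon_0$ is independent of $n$, but our estimates would give a very small value for it.

§II states the model. §III develops properties of stationary distributions, §IV proves the stability theorem, §V treats fairness, and §VI concludes. The longer proofs are in two appendices after the references.

| Result | Description |
|---|---|
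| Lem. 1, 2 | Monotonicity and rate balance; limits on aggressive users |
| Prop. 1, 2 | Correlations are controlled by an energy |
| Lem. 3 | A set of typical states with negligible boundary |
| Prop. 3 | Entropy production dominates the energy |
| Prop. 4, 5 | Comparison of entropy production with rate balance |
| Thm. 1, Cor. 1 | Stability region at small rates; equal rates |
| Thm. 2, 3 | Jain and $\alpha$-fair tradeoffs |

## II. Model and problem statement

### A. General notation

Write $[n]=\{1,\dots,n\}$ and let $\mathbf e_k$ be the $k$th unit vector. Vector inequalities are componentwise. For a measure $\nu$, write $\nu[\phi]=\sum_q\nu(q)\phi(q)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

We use the following fact, which follows by truncating both variables and applying monotone convergence:
$$Y\overset{d}{=}Y',\quad \mathbb E(Y'-Y)^+<\infty\quad\Longrightarrow\quad \mathbb E(Y'-Y)=0. \tag{1}$$

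### B. The Aloha protocol and the collision channel

The state $Q\in\mathbb Z_+^n$ lists the queue lengths. In each slot, every user $k$ with a nonempty queue transmits independently with probability $p_k$. We call $p$ the *control*. Set $D_k=1$ if $k$ is the only transmitter, and $D_k=0$ otherwise. The next state is
$$Q'=Q-D+A,$$
where the $A_k$ are Bernoulli($\lambda_k$), independent across users and slots, and independent of the transmission decisions.

The pair $(\lambda,p)$ is *stable* if this chain has a stationary distribution. Both positive recurrence and tightness imply this, so our converse applies under those definitions too.

### C. The stability region $\Lambda_A$ and its inner bound $\Lambda$

Let $\lambda_k^{\rm wc}(p)=p_k\prod_{j\ne k}(1-p_j)$, and define
$$\Lambda_A=\{\lambda:(\lambda,p)\text{ is stable for some }p\},\qquad \Lambda=\{\lambda\ge0:\lambda\le\lambda^{\rm wc}(p)\text{ for some }p\}.$$
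The boundary $\partial\Lambda$ of $\Lambda$ relative to $\mathbb R^n_+$ consists of the points $\lambda^{\rm wc}(\tau)$ with $\tau$ a probability vector. Each ray from the origin in $\mathbb R_+^n$ meets it exactly once [9]–[11].

Put $\Lambda^\circ=\Lambda\setminus\partial\Lambda$. For $s<1$, the control $\tau$ stabilizes $s\lambda^{\rm wc}(\tau)$, by comparison with the system in which empty users send dummy packets [3]. Hence $\Lambda^\circ\subseteq\Lambda_A$.

**Lemma 1.** *Let $(\lambda,p)$ be stable. Then $(\lambda',p)$ is stable for $0\le\lambda'\le\lambda$, and remains so when users of rate zero are deleted. In stationarity $\mathbb ED_k=\lambda_k$, so $\sum_k\lambda_k\le1$.*

*Proof.* Run two systems with the same transmission coins and ordered arrivals. The componentwise order of their states is preserved, because a user that succeeds in the larger system also succeeds in the smaller one unless it is empty there. Start the larger system in stationarity and the smaller one empty. The laws of the smaller system are tight, so a limit point of their Cesàro averages is stationary. Its users of rate zero stay empty. Rate balance follows from (1). ∎

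### D. Throughput and two fairness measures

The throughput is $T(\lambda)=\sum_k\lambda_k$. The critical throughputs of [1] are $\theta_1=1$ and $\theta_t=(1-1/t)^{t-1}$, which decrease to $1/e$. Jain's index [12] and the $\alpha$-fair utility [13] are
$$F_J(\lambda)=\frac{T(\lambda)^2}{n\sum_k\lambda_k^2},\qquad F_\alpha(\lambda)=\sum_k\frac{\lambda_k^{1-\alpha}}{1-\alpha},\qquad F_1(\lambda)=\sum_k\log\lambda_k .$$
For $\theta\in(0,1)$, let $F^*(\theta)$ and $F^A(\theta)$ be the suprema of $F$ over $\Lambda$ and over $\Lambda_A$, subject to $T(\lambda)=\theta$. Our statements also hold with the constraint $T(\lambda)\ge\theta$. The function $F^*$ is found in [1] for $F_J$ and for $\alpha\ge1$. The problem is to determine $F^A$.

## III. Properties of stationary distributions

The proofs for this section are in Appendix A.

### A. Boundary systems

**Definition 1.** A *boundary system* is a stable pair $(\lambda,p)$ with a stationary distribution $P$, where $\lambda=\lambda^{\rm wc}(\tau)$ for a probability vector $\tau$ with positive entries. Put $\varepsilon=\max_k\tau_k$.

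We will show that no boundary system has small $\varepsilon$. Throughout §III, §IV-A and the appendices, we consider a boundary system with $\varepsilon$ sufficiently small, and $Q\sim P$. The notation $o(1)$ refers to $\varepsilon\to0$. It is uniform in everything except a parameter $x_0$ introduced in Lemma 3. Rate balance gives $p_k>0$ for all $k$.

Define the constants
$$I=\prod_k(1-\tau_k)=e^{-1}+o(1),\qquad d_k=\frac{p_k}{1-\tau_k},\qquad m_k=Id_k\le\tfrac12,\qquad\gamma_k=\frac I{1-\lambda_k}.$$
Thus $m_k$ is the service rate user $k$ would see if each other user $j$ transmitted independently with probability $\tau_j$. With $Z_k=1\{q_k>0\}$, define the functions of the state
$$\eta_k=\frac{p_kZ_k-\tau_k}{1-\tau_k}=\frac{m_kZ_k-\lambda_k}{I},\qquad w_B=\prod_{j\in B}(1-\eta_j)\in[0,1/I].$$
Write $w_{-k}$ and $w_{-jk}$ for the products that omit the indicated users. Then
$$\Pr(D_k=1\mid Q)=m_kZ_kw_{-k}.$$

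Rate balance says $P[p_kZ_kw_{-k}]=\tau_k$. Since $p_kZ_k=\eta_k+\tau_k(1-\eta_k)$, summing over $k$ gives
$$P[\Phi]=0,\qquad\Phi:=1-\sum_kp_kZ_kw_{-k}=\sum_{|S|\ge2}(-1)^{|S|}(|S|-1)\prod_{k\in S}\eta_k. \tag{2}$$
Note that $|\Phi|\le C$.

Let $U_r=\{k:p_k\le r\}$ and $\rho=1/\log(1/\varepsilon)$. Users in $U=U_\rho$ are *mild*, and users in $V=[n]\setminus U$ are *aggressive*. Put $u_k=\max\{0,\log(p_k/\tau_k)\}$.

**Lemma 2.** *We have $\sum_k\tau_ku_k\le4/e+o(1)$ and $\sum_{k\in V}\tau_k(1+u_k)\le\sqrt\varepsilon$.*

### B. An energy approach

**Definition 2.** For a finite measure $\nu$ and an edge $(q,q+\mathbf e_k)$, set
$$f^+=\lambda_k(1-m_kZ_k(q))\,\nu(q),\qquad f^-=m_k(1-\lambda_k)\,\nu(q+\mathbf e_k).$$
The *energy* of the edge is $(f^--f^+)^2/(f^-+f^+)$, with $0/0=0$. Let $\mathcal E_k(\nu)$ be its sum over $q$, and let $\mathcal E(\nu)=\sum_k\mathcal E_k(\nu)$.

The equations $f^+=f^-$ are detailed balance for independent queues with service rates $m_k$. They define a positive product measure $g$, which need not be finite. The energy measures the departure of $\nu$ from $g$. It is convex and homogeneous, hence subadditive, in $\nu$.

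Let $X=\sum_kp_kZ_k$ and $\Omega=\{X\le10\}$. Call $\nu$ *admissible* if it is supported on $\Omega$. In that case
$$\mathcal E(\nu)\le\sum_{\text{edges}}(f^++f^-)\le C\nu[1]. \tag{3}$$

Let $\hat m_k$ equal $0$, $m_k$, or $m_k/(1-m_k)$ according as $q_k=0$, $q_k=1$, or $q_k\ge2$. Put
$$\beta_k=(1-\lambda_k)\hat m_k-\lambda_k,\qquad z_k=d_k\lambda_k(1-Z_k),\qquad\sigma_k=\eta_k^2+\beta_k^2+z_k .$$
For $\varepsilon^{1/3}\le r\le1$, define
$$\mathcal G_r(\nu)=\sum_{j\ne k\in U_r}\nu[z_jz_k],\qquad\Gamma_r(\nu)=\mathcal G_r(\nu)+r\,\mathcal E(\nu).$$
On $\Omega$ we have $\sum_k(|\eta_k|+|\beta_k|)\le C$ and $\sum_{k\in U_r}\sigma_k\le Cr$.

A *polynomial of order $\ell$ on $B$* is a function
$$H=\sum_{S\subseteq B,\ |S|\ge\ell}c_S\prod_{k\in S}\xi_k,\qquad |c_S|\le C^{|S|+1},$$
where each $\xi_k$ is chosen to be $\eta_k$ or $\beta_k$. Such a function is bounded by an absolute constant on $\Omega$. Sharing each monomial equally among its variables gives $H=\sum_k\xi_kH_k$, where $H_k$ has order $\ell-1$ and does not depend on $q_k$.

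**Proposition 1.** *Let $\nu$ be admissible.*

1. *If each $M_k$ has order 1 on $U_r\setminus\{k\}$, then $\sum_{k\in U_r}\nu[\sigma_kM_k^2]\le C\Gamma_r(\nu)$.*
2. *If $H$ has order 2 on $U_r$, and $|H_k|\le K\le C$ on the support of $\nu$ for all $k$, then $\nu[H^2]\le CK\mathcal E(\nu)+C\Gamma_r(\nu)$.*
3. *If $H$ has order 3, then $|\nu[H]|\le C\Gamma_1(\nu)$.*

### C. Consequences of stationarity

Let $\mu=P1_\Omega$ and
$$\mathcal E_*=\mathcal E(\mu)+P(\Omega^c).$$
This quantity may be arbitrarily small compared with $\varepsilon$. Every error in the proof must therefore be bounded by a multiple of it.

**Proposition 2.** *For $\varepsilon^{1/3}\le r\le1$ we have $\mathcal G_r(\mu)\le C\sqrt r\,\mathcal E_*$. Moreover, $\mathcal E_*>0$.*

Let $x=\sum_{k\in U}\eta_k$ be the excess attempt rate of the mild users. Let $N=\sum_{k\in V}\min(q_k,2)$ and $\delta=\rho^{1/8}$.

**Lemma 3.** *Fix $x_0\in(0,1/8)$. There are $t_1\in[x_0,2x_0]$ and $t_2\in[3.6,3.7]$ such that the following hold.*

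1. *The set $\mathcal Z=\{||x|-t_1|\le\delta\}\cup\{|x-t_2|\le\delta\}$ has $P(\mathcal Z)=o(\mathcal E_*)$.*
2. *$\Pr(|x(Q')-x(Q)|>\delta)=o(\mathcal E_*)$.*
3. *$\mathcal H:=\sum_{i\in V}\lambda_i\Pr(N(Q+\mathbf e_i)\ge3)\le\varepsilon^{1/3}\mathcal E_*$. The probability that exactly one of $N(Q),N(Q')$ is at least 3 is at most $2\mathcal H$.*

We call $\mathcal N=\{|x|\le t_1,\ N\le2\}\subseteq\Omega$ the set of *typical* states, and put $\mu_0=P1_{\mathcal N}$.

## IV. The stability region at small rates

### A. Preliminary results

Reversing time with respect to $g$ produces the polynomial
$$\Psi(\beta)=\prod_k(1+\beta_k)-1-\sum_k\beta_k\prod_{j\ne k}\Big(1+\beta_j-\frac{\beta_j}{\gamma_j}\Big), \tag{4}$$
which has order 2. After the substitution $\beta_k\to\gamma_k\eta_k$, the coefficient of $\eta_j\eta_k$ is
$$\kappa_{jk}=1-(1-\gamma_j)(1-\gamma_k)=\kappa+O(\varepsilon),\qquad\kappa:=I(2-I).$$
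The corresponding coefficient of $\Phi$ is 1. Write the quadratic discrepancy as
$$\Pi=\sum_{j<k}(\kappa_{jk}-\kappa)\eta_j\eta_k .$$

The idea of the proof is that entropy production forces $\Psi$ to have positive mean, while rate balance forces $\Phi$ to have mean zero. The next three propositions, proved in Appendix B, show that the difference between $\Psi$ and $\kappa\Phi$ cannot account for this.

**Proposition 3.** *There are an absolute constant $c>0$ and a constant $c_0=c_0(x_0)>0$ such that*
$$c\,\mathcal E(\mu_0)+c_0P(\mathcal N^c)\le\mu_0[\Psi(\beta)-\kappa\Phi]+o(\mathcal E_*).$$
*Also, $\mathcal E(\mu_0)\le2\mathcal E_*$.*

**Proposition 4.** $\ |\mu_0[\Psi(\beta)-\kappa\Phi-\Pi]|\le C\sqrt{x_0}\,\mathcal E(\mu_0)+o(\mathcal E_*)$.

**Proposition 5.** $\ \mu[\Pi]\le o(\mathcal E_*)$.

### B. Main results

**Theorem 1 (Stability region at small rates).** *There is an absolute constant $\varepsilon_0\in(0,1)$ such that, for every $n$ and independent Bernoulli arrivals,*
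$$\Lambda_A\cap[0,\varepsilon_0]^n=\Lambda^\circ\cap[0,\varepsilon_0]^n .$$

*Proof.* Consider a boundary system with small $\varepsilon$. Fix $x_0$ so that $C\sqrt{x_0}\le c/2$, with the constants of Propositions 3 and 4. Since $|\Pi|\le C\varepsilon$ on $\Omega$, we have $\mu_0[\Pi]\le\mu[\Pi]+C\varepsilon P(\mathcal N^c)$. Propositions 3–5 therefore give
$$c\,\mathcal E(\mu_0)+c_0P(\mathcal N^c)\le o(\mathcal E_*).$$
Subadditivity and (3) give $\mathcal E_*\le\mathcal E(\mu_0)+CP(\mathcal N^c)$. Hence $\mathcal E_*\le o(\mathcal E_*)$, which contradicts $\mathcal E_*>0$. So there is an absolute $\varepsilon_1\in(0,1)$ such that no boundary system has $\varepsilon\le\varepsilon_1$.

Set $\varepsilon_0=\varepsilon_1^2$, and suppose $\lambda\in\Lambda_A\setminus\Lambda^\circ$ has all components at most $\varepsilon_0$. Then $\lambda\ge\lambda^{\rm wc}(\tau)$ for some probability vector $\tau$. By Lemma 1, we obtain a boundary system on the support of $\tau$. Since
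$$\lambda_k^{\rm wc}(\tau)\ge\tau_k\Big(1-\sum_{j\ne k}\tau_j\Big)=\tau_k^2,$$
it has $\varepsilon\le\varepsilon_1$, a contradiction. The opposite inclusion was noted in §II-C. ∎

**Corollary 1 (Equal rates).** *Let $n\ge1/\varepsilon_0$. A common arrival rate $\lambda_1=\dots=\lambda_n$ can be stabilized by some control, possibly with unequal components, if and only if $n\lambda_1<(1-1/n)^{n-1}$.*

*Proof.* Either condition implies $\lambda_1\le1/n\le\varepsilon_0$. The equal-rate ray meets $\partial\Lambda$ at throughput $\theta_n$. Apply Theorem 1. ∎

## V. The throughput–fairness tradeoff

### A. Preliminary results

We always have $F^A(\theta)\ge F^*(\theta)$. To see this, let $\lambda=\lambda^{\rm wc}(\tau)\in\partial\Lambda$ have throughput below 1. The positive entries of $\tau$ lie in $(0,1)$. As a function of those entries, $T(\lambda^{\rm wc}(\cdot))$ is multilinear and nonconstant, so it has no interior local maximum. Hence arbitrarily close points of $\Lambda$ have larger throughput. Scaling them down gives points of $\Lambda^\circ$ with throughput $T(\lambda)$ that converge to $\lambda$.

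For equality, it remains to show that a stable vector outside $\Lambda$ cannot improve on $F^*$. By Theorem 1, such a vector has a component larger than $\varepsilon_0$.

### B. Main results

**Theorem 2 (Jain's fairness).** *Let $t_0=\lceil\varepsilon_0^{-2}\rceil$. For independent Bernoulli arrivals, $n\ge t_0$ and $0<\theta\le\theta_{t_0}$, we have $F_J^A(\theta)=F_J^*(\theta)$. In particular, $F^A_J(\theta_t)=t/n$ for $t_0\le t\le n$.*

*Proof.* By [1, Thms. 1–3], $F_J^*$ is nonincreasing and $F_J^*(\theta_t)=t/n$. A stable $\lambda\notin\Lambda$ satisfies
$$F_J(\lambda)<\frac1{n\varepsilon_0^2}\le\frac{t_0}n\le F_J^*(\theta).\qquad∎$$

**Theorem 3 ($\alpha$-fairness).** *There are absolute constants $n_0$ and $\bar\theta>1/e$ such that, for independent Bernoulli arrivals, $n\ge n_0$, $\alpha\ge1$ and $0<\theta\le\bar\theta$, we have $F^A_\alpha(\theta)=F^*_\alpha(\theta)$.*

*Proof.* Let $\lambda\notin\Lambda$ be stable, with components in decreasing order, and let $h=\lceil1/\varepsilon_0\rceil$. By Lemma 1, the vector $(\varepsilon_0,0,\dots,0,\lambda_{h+1},\dots,\lambda_n)$ is stable and has all components at most $\varepsilon_0$. By Theorem 1, it is at most $\lambda^{\rm wc}(p)$ for some $p$, and necessarily $p_1\ge\varepsilon_0$.

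Since $s(1-s)^{m-1}\le\theta_m/m$ on $[0,1]$, the geometric mean of $\lambda_{h+1},\dots,\lambda_n$ is at most $(1-\varepsilon_0)\theta_{n-h}/(n-h)$. The other $h$ rates are at most 1. So, as $n\to\infty$, the geometric mean of $\lambda$ is at most
$$\frac{1-\varepsilon_0+o(1)}{en}.$$

Compare this with the controls $\big(a,\frac{1-a}{n-1},\dots,\frac{1-a}{n-1}\big)$ for $1/n\le a\le a_0:=\varepsilon_0/3$. All their worst-case rates are at least $(1-a_0)^2/(en)$, and $(1-a_0)^2>1-\varepsilon_0$. Their throughput is $\theta_n$ at $a=1/n$. At $a=a_0$ it tends to $(1-a_0+a_0^2)e^{a_0-1}>1/e$. Choose $\bar\theta$ strictly between this limit and $1/e$.

For large $n$, one of these vectors meets the throughput constraint, unless it is an equality constraint with $\theta<\theta_n$. In that exceptional case the equal split lies in $\Lambda$ and is optimal among all vectors. Otherwise, note that $F_\alpha$ is an increasing function of the power mean of order $1-\alpha$, which lies between the minimum and the geometric mean. The comparison vector is therefore better than $\lambda$, for all $\alpha\ge1$ simultaneously. ∎

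## VI. Conclusion

For independent Bernoulli arrivals with rates at most $\varepsilon_0$, no control stabilizes a vector outside the interior of the classical inner bound. With many users, the equal-rate capacity is therefore exactly $(1-1/n)^{n-1}$, and the tradeoffs of [1] are exact in the ranges given by Theorems 2 and 3.

The key property is that the entropy source $\Psi$ and the rate balance function $\Phi$ have nearly proportional quadratic parts. Small rates are needed to control the remaining terms. The conjecture for arbitrary rates, and the high-throughput end of the tradeoff, are not settled here.

## Appendix A. Proofs from §III

### A. Proofs from §III-A

*Proof of Lemma 2.* Every nonempty set $B$ of users contains some $k$ with
$$\lambda_k\le p_k\prod_{j\in B\setminus\{k\}}(1-p_j).$$
Otherwise, while all queues in $B$ are nonempty, each dominates a random walk with positive drift. Arbitrarily long queues in $B$ are then reachable from every state, and from there they diverge with positive probability. This excludes a stationary distribution.

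Take $B=\{j:u_j\le v\}$. The user $k$ above has $\lambda_k\ge I\tau_k\ge Ip_ke^{-v}$ and $p_k\le\min(1,\varepsilon e^v)$. Therefore
$$\sum_{j:\,u_j\le v}p_j\le L(v):=v+\log(1/I)+\min(1,\varepsilon e^v).$$
Also, $\tau_ku_k=p_ku_ke^{-u_k}\le p_k\int_{\max(u_k,1)}^\infty(v-1)e^{-v}dv$. Hence
$$\sum_k\tau_ku_k\le\int_1^\infty(v-1)e^{-v}L(v)\,dv=\frac4e+o(1).$$
For $k\in V$ we have $u_k\ge\log(\rho/\varepsilon)\ge1$. Starting the integral at this value gives $\sum_{k\in V}\tau_ku_k=O(\varepsilon\rho^{-3})$, which implies the second claim. ∎

### B. Proofs from §III-B

The following lemma is used in all remaining proofs.

**Lemma 4.** *Let $\nu$ be admissible. If $\phi$ does not depend on $q_k$, then, summing over edges in direction $k$,*
$$I\nu[\eta_k\phi]=\sum_q(f^--f^+)\phi,\qquad\nu[\beta_k\phi]=\sum_q(f^--f^+)\frac{\phi}{1-m_kZ_k(q)}. \tag{5}$$

*If arbitrary functions $\phi_k$ satisfy $|\phi_k(q)|\le K$ whenever $\nu(q+\mathbf e_k)>0$, then*
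$$\sum_{k,q}|f^--f^+|\,|\phi_k(q)|\le CK\mathcal E(\nu)+C\Big(\mathcal E(\nu)\sum_k\lambda_k\nu[\phi_k^2]\Big)^{1/2}. \tag{6}$$
*In particular, if each $\phi_k$ does not depend on $q_k$, the right side bounds $\sum_k|\nu[\xi_k\phi_k]|$.*

*If $\phi$ does not depend on $q_k$ and $0\le\phi\le K$ on the support of $\nu$, then*
$$\nu[\sigma_k\phi]\le C\nu[z_k\phi]+CK(p_k+\tau_k)\mathcal E_k(\nu), \tag{7}$$
$$\nu[\eta_k^2\phi]\ge\frac1{2I}\nu[z_k\phi]-CKp_k\mathcal E_k(\nu). \tag{8}$$

*Proof.* The identities (5) follow by substituting the definitions of $f^\pm$.

For (6), on an edge with $f^->2f^+$ the difference $|f^--f^+|$ is at most three times the energy. On the other edges $f^-+f^+\le3\lambda_k\nu(q)$, and Cauchy–Schwarz applies. We also record two elementary bounds for an edge of energy $\mathsf e$:
$$f^-\le2f^++6\mathsf e,\qquad f^+-f^-\le f^+/2+\mathsf e. \tag{9}$$

For (7) and (8), fix all coordinates except $k$ and normalize the resulting measure to mass one. Drop the index $k$, and write $\mathcal E$ for the energy along this line. Then
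$$\nu[\eta^2]=d^2\nu(0)(1-\nu(0))+\nu[\eta]^2 .$$
By (5) and Cauchy–Schwarz, $\nu[\eta]^2\le C(p+\tau)\mathcal E$. By (5) and (9),
$$\lambda/2-\mathcal E\le m(1-\nu(0))\le C(\lambda+\mathcal E).$$
This proves (8) and the $\eta^2$ part of (7). For the $\beta^2$ part, use
$$(1-m)\beta=I\eta+m\lambda1\{q=0\}-m^2(1-\lambda)1\{q=1\} \tag{10}$$
together with $m\nu(1)\le C(\lambda\nu(0)+\mathcal E)$, which follows from (9). ∎

*Proof of Proposition 1.* We omit the argument $\nu$ from $\mathcal E$ and $\Gamma_r$. Applying (7) once in each index gives
$$\sum_{j\ne k\in U_r}\nu[\sigma_j\sigma_k]\le C\Gamma_r. \tag{11}$$
For a polynomial $H$, write $H=H^{(j)}+\xi_j\partial_jH$, where $H^{(j)}$ is obtained by setting $\xi_j=0$.

*Item 1).* Let $Y<\infty$ be the supremum of the left side over all families with the given coefficient bound. Write $M_k=\sum_j\xi_jM_{kj}$. On $\Omega$,
$$M_k^2=\sum_j\xi_jM_{kj}M_k^{(j)}+O\Big(\sum_{j\in U_r\setminus\{k\}}\sigma_j\Big).$$
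Multiply by $\sigma_k$ and sum over $k$. The last term is covered by (11).

For the first term, apply (6) with $\phi_j=\sum_{k\ne j}\sigma_kM_{kj}M_k^{(j)}$, separately for the two choices of $\xi_j$. We have $|\phi_j|\le Cr$, and Cauchy–Schwarz gives $\nu[\phi_j^2]\le CrY$. Thus $Y\le C\Gamma_r+C\sqrt{r\mathcal EY}$, so $Y\le C\Gamma_r$.

*Item 2).* We have
$$H^2=\sum_k\xi_kH_kH^{(k)}+\sum_k\xi_k^2H_k\,\partial_kH .$$
By item 1), the second sum has integral $O(\Gamma_r)$, and $\sum_k\lambda_k\nu[(H^{(k)})^2]\le C\nu[H^2]+C\Gamma_r$. So (6) gives
$$\nu[H^2]\le CK\mathcal E+CK\sqrt{\mathcal E(\nu[H^2]+\Gamma_r)}+C\Gamma_r,$$
which implies the claim.

*Item 3).* Apply (6) to $H=\sum_k\xi_kH_k$, and item 2) with $r=1$ to each $H_k$. ∎

### C. Proofs from §III-C

*Proof of Proposition 2.* All sums over $j,k$ in this proof run over $U_r$. Put $\Gamma=\mathcal G_1(\mu)+\mathcal E_*$ and
$$y_j=\sum_{k\ne j}\eta_k,\qquad v_j=\sum_{k\ne j}z_k,\qquad\tilde z_j=d_jm_j(1-\lambda_j)w_{-j}1\{q_j=1\}.$$
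Given $Q$, the increment of $\eta_j$ has mean $z_j-\tilde z_j$. Since at most one packet departs, the product of the increments of $\eta_j$ and $\eta_k$ has mean $z_jz_k-z_j\tilde z_k-z_k\tilde z_j$. Stationarity of $\sum_{j<k}\eta_j\eta_k$ therefore gives
$$P\Big[\sum_j\big(z_j(y_j+v_j/2)-\tilde z_j(y_j+v_j)\big)\Big]=0 .$$

We have $y_j\ge-C$, $|y_j|+v_j\le C(1+X)$ and $w_{-j}\le Ce^{-X}$. So the integrand is at least $-Cr$ everywhere, and its $\mu$-integral is at most $Cr\mathcal E_*$.

Now replace $\tilde z_j$ by $z_jw_{-j}$. The error is $\sum_{j,q}(f^--f^+)\phi_j$ with $\phi_j=d_j(1-Z_j)w_{-j}(y_j+v_j)$. Here $K\le Cr$ and $\lambda_j\phi_j^2\le Crz_j(y_j^2+v_j)$. By (6) and Proposition 1,
$$\sum_{j\ne k}\mu\Big[z_j\eta_k(1-w_{-j})+z_jz_k\big(\tfrac12-w_{-j}\big)\Big]\le C\sqrt{r\mathcal E_*\Gamma}. \tag{12}$$

Next write $\eta_k(1-w_{-j})=\eta_k(1-w_{-jk})+\eta_k^2w_{-jk}$.

- For the first part, use (6) with $\phi_k=\sum_{j\ne k}z_j(1-w_{-jk})$. We have $|\phi_k|\le Cr$, and Proposition 1 gives $\mu[\phi_k^2]\le Cr\Gamma$. The contribution is $O(\sqrt{r\mathcal E_*\Gamma})$.
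- By (8), the second part contributes at least $\frac1{2I}\sum_{j\ne k}\mu[z_jz_kw_{-jk}]-Cr\mathcal E_*$.

Since $z_kw_{-j}=z_kw_{-jk}/(1-\tau_k)$ and $1/(2I)\ge1/(1-\tau_k)$, inequality (12) yields
$$\tfrac12\mathcal G_r(\mu)\le C\sqrt{r\mathcal E_*\Gamma}.$$
Taking $r=1$ gives $\Gamma\le C\mathcal E_*$, and the bound for general $r$ follows.

If $\mathcal E_*=0$, then $P=\mu$ is proportional to $g$ and charges the empty state. This gives $\mathcal G_1(\mu)>0$, contradicting the bound just proved. ∎

*Proof of Lemma 3.*

*Item 1).* On $\Omega$, the polynomial $H=\sum_{j<k\in U}\eta_j\eta_k$ equals $x^2/2+O(\rho)$. Propositions 1 and 2 give $\mu[H^2]\le C\mathcal E_*$. Hence $P(|x|\ge x_0/2)\le Cx_0^{-4}\mathcal E_*$. Averaging over $t_1$ and $t_2$ gives a choice with $P(\mathcal Z)\le C\delta x_0^{-5}\mathcal E_*$.

*Item 2).* A departure lowers $x$ by at most $2\rho<\delta$. With $M=Q-D$, arrivals raise $x$ by $Y=\sum_{j\in U}d_jA_j1\{M_j=0\}$. If $Y>\delta$, the off-diagonal terms of $Y^2$ sum to at least $\delta^2/2$. Stationarity gives
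$$(1-\lambda_j)(1-\lambda_k)\Pr(M_j=M_k=0)=P(q_j=q_k=0).$$
So, by Proposition 2,
$$\Pr(Y>\delta)\le C\delta^{-2}\sum_{j\ne k\in U}P[z_jz_k]\le C\rho^{1/4}\mathcal E_* .$$

*Item 3).* For $j\in V$, (9) gives
$$\mu(q+\mathbf e_j)\le C\rho^{-1}(\lambda_j\mu(q)+\mathsf e), \tag{13}$$
where $\mathsf e$ is the energy of that edge. With Lemma 2, this gives $\mu(N\ge1)\le C\rho^{-1}(\sqrt\varepsilon+\mathcal E_*)$.

Let $J=\sum_{i\ne j\in V}\lambda_i\lambda_j\le\varepsilon$. We have $J\mu(N=0)\le\rho^{-2}\mathcal G_1(\mu)$ and $1=\mu(N=0)+\mu(N\ge1)+P(\Omega^c)$. It follows that $J\le C\rho^{-2}\mathcal E_*$, and then that $J\mu(N\ge1)\le C\rho^{-3}\sqrt\varepsilon\,\mathcal E_*$.

If $N(q+\mathbf e_i)\ge3$, then some $j\in V\setminus\{i\}$ has $q_j\ge1$ and $N(q-\mathbf e_j)\ge1$. Applying (13) to this $j$ gives
$$\mathcal H\le\sqrt\varepsilon\,P(\Omega^c)+C\rho^{-1}\big(J\mu(N\ge1)+\sqrt\varepsilon\,\mathcal E_*\big)\le C\rho^{-4}\sqrt\varepsilon\,\mathcal E_* .$$

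Finally, $A_k$ is independent of $Q'-A_k\mathbf e_k$. So for bounded $\phi$,
$$\mathbb E[A_k\phi(Q')]=\lambda_k\mathbb E\,\phi\big(Q'+(1-A_k)\mathbf e_k\big). \tag{14}$$
An upward crossing from $N\le2$ to $N\ge3$ requires an aggressive arrival, so by (14) it has probability at most $\mathcal H$. By stationarity, a downward crossing has the same probability as an upward one. ∎

## Appendix B. Proofs from §IV

### A. The entropy inequality

Let $a_k,b_k$ be positive functions of the state, each taking finitely many values. A *move* consists of a state $q$, a departure vector $D$, and an arrival vector $A$. Let $K$ be its conditional probability given $q$, and let $q'=q-D+A$. Define
$$R_0=\prod_ka_k(q')^{A_k}b_k(q')^{-D_k},\qquad F=P(q)K,\qquad\hat F=\frac{P(q')g(q)K}{g(q')R_0},$$
and put $\mathcal F=\sum_{\text{moves}}\big(\sqrt{\hat F}-\sqrt F\big)^2$.

For each state $q'$, define
$$\mathcal R(q')=\sum_A\omega(A)\Big[1-\sum_km_kZ_kw_{-k}+\sum_kb_k\frac{\lambda_k(1-m_kZ_k)}{1-\lambda_k}w_{-k}\Big], \tag{15}$$
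where $\omega(A)=\prod_k(1-\lambda_k)(\hat m_k/a_k)^{A_k}$. In (15), $a_k,b_k,\hat m_k$ are evaluated at $q'$, while $Z_k,w_{-k}$ are evaluated at $q'-A$.

**Lemma 5.** *We have*
$$\mathcal F\le\mathbb E\log R_0+P[\mathcal R]-1. \tag{16}$$
*At a state where all $a_k=b_k=1$, we have $\mathcal R=1+\Psi(\beta)$.*

*Proof.* Detailed balance gives
$$\frac{g(q+\mathbf e_k)}{g(q)}=\frac{\lambda_k(1-m_kZ_k(q))}{m_k(1-\lambda_k)}.$$
Substituting this shows that the sum of $\hat F$ over moves ending at $q'$ is $P(q')\mathcal R(q')$.

Let $R=(P/g)(Q')\big/(P/g)(Q)$. For the fixed system, $\mathcal R$ and $\log R_0$ are bounded, so $\mathbb ER<\infty$. By (1), $\mathbb E\log R=0$. Summing the inequality
$$F\log(\hat F/F)\le\hat F-F-\big(\sqrt{\hat F}-\sqrt F\big)^2$$
over all moves gives (16).

If all $a_k=b_k=1$, the bracket in (15) is $1-\sum_k\gamma_k\eta_kw_{-k}$. Let $\omega_k$ be the $k$th factor of $\omega$. Checking the cases $q_k'=0$, $q'_k=1$ and $q'_k\ge2$ gives
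$$\sum_{A_k}\omega_k=1+\beta_k,\qquad\sum_{A_k}\omega_k\,\gamma_k\eta_k(q_k'-A_k)=\beta_k .$$
Formula (4) follows. ∎

### B. Proof of Proposition 3

**Step 1: choice of $a_k,b_k$.** On $\mathcal N$, take all of them equal to 1. Off $\mathcal N$, put $y=1+x$ and $s=\max(y,y_0)$, where $y_0$ is a small absolute constant chosen below.

- For mild $k$, take $a_k=b_k=s$ if $x\le t_2$. Take $a_k=e^{u_k}$ and $b_k=1$ if $x>t_2$.
- For aggressive $i$, take $a_i=1/\varepsilon$ if $N\le3$, and $a_i=e^{u_i}$ if $N\ge4$. Take $b_i=b$, where $\log b=1+\frac1{4\rho}1\{N\ge3\}$.

**Step 2: the term $\mathbb E\log R_0$.** We claim that
$$\mathbb E\log R_0\le P\Big[\sum_{k\in U}\lambda_k\log a_k-\sum_km_kZ_kw_{-k}\log b_k\Big]+o(\mathcal E_*)+o(P(\mathcal N^c)). \tag{17}$$
We use (14) and Lemmas 2 and 3.

Adding a packet at a mild user $k$ changes $x$ by at most $2\rho$. Off $\mathcal Z$, it changes $\log a_k$ by at most $C\rho1_{\mathcal N^c}$. On $\mathcal Z$, the change is at most $C+u_k$. This handles mild arrivals.

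Aggressive arrivals contribute at most $\mathcal H/\rho+P(\mathcal N^c)\sum_{i\in V}\lambda_i(\rho^{-1}+u_i)$.

For departures, replace $b_k(Q')$ by $b_k(Q)$. If $N$ crosses level 3, the error is at most $C/\rho$, and this event has probability at most $2\mathcal H$. Otherwise the error is at most $C$. It is at most $C\delta1\{Q\notin\mathcal N\}$ if, in addition, $Q\notin\mathcal Z$ and $|x(Q')-x(Q)|\le\delta$. This proves (17).

**Step 3: a pointwise bound off $\mathcal N$.** Let $\mathcal C$ be the integrand in (17) plus $\mathcal R-1$. On $\mathcal N$ we have $\mathcal C=\Psi(\beta)$. We show that
$$\kappa\Phi-\mathcal C\ge2c_0\quad\text{on }\mathcal N^c. \tag{18}$$

Let $\pi_0$ and $\pi_1$ be the conditional probabilities of a mild and an aggressive departure. Let $W=\prod_{i\in V}(1-p_iZ_i)$. Uniformly in the state,
$$\pi_0=IWye^{-x}+o(1),\qquad\sum_{k\in U}\lambda_kw_{-k}=IWe^{-x}+o(1),$$
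$$\kappa\Phi=(2-I)(I-\pi_0-\pi_1)+o(1).$$
The first two estimates follow from $\log(1-\eta_k)=-\eta_k+O(\eta_k^2)$ when $x$ is bounded. For large $x$, both sides are exponentially small.

Under the normalized weights $\omega$, the $A_k$ are independent with means at most $\hat m_k/a_k$. Since $\hat m_ke^{-u_k}\le\lambda_k/(1-m_k)$, our choices give
$$\sum_{k\in U}\hat m_k/a_k\le C,\qquad\sum_{i\in V}\hat m_i/a_i=o(1),\qquad b\sum_{i\in V}\lambda_i=o(1).$$
So $\sum_kp_kA_k$ has mean $o(1)$. The bracket in (15) may therefore be evaluated at $q'$ instead of $q'-A$, with error $o(1)$. The total weight is $e^{I(y/s-1)}+o(1)$ if $x\le t_2$, and at most $1+o(1)$ if $x>t_2$. There are three cases.

*Case 1: $y\ge y_0$ and $x\le t_2$.* Here $s=y$, so $\mathcal R-1=-\pi_1+o(1)$. Hence
$$\kappa\Phi-\mathcal C=I(1-Wye^{-x})(2-I-\log y)+\pi_1(\log b-1+I)+o(1).$$
We have $2-I-\log y\ge2-I-\log4.7>0.08$, and $ye^{-x}\le1$ with equality only at $x=0$. If $|x|>t_1$, the first term is therefore at least a positive constant depending on $x_0$. If $|x|\le t_1$, then $N\ge3$, so $\pi_1\ge c\rho W$. The two terms then sum to at least $c(1-W)+cW$.

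*Case 2: $y<y_0$.* Here $\mathcal C\le C+I(1-ey_0)\log y_0+o(1)$, with $C$ independent of $y_0$. Since $\Phi$ is bounded, a small absolute $y_0$ gives $\kappa\Phi-\mathcal C\ge1$.

*Case 3: $x>t_2$.* By Lemma 2,
$$\mathcal C\le4I/e-\pi_0-2\pi_1+IWe^{-x}+o(1).$$
Therefore
$$\kappa\Phi-\mathcal C\ge I\Big[2-I-\frac4e-\big((1-I)y+1\big)e^{-x}\Big]-o(1).$$
Now $2-5/e>0.16$, while the last term in the bracket is below $0.11$ for $x\ge3.6$. This completes the proof of (18).

Combining (16)–(18) with $P[\Phi]=0$ gives
$$\mathcal F+c_0P(\mathcal N^c)\le\mu_0[\Psi(\beta)-\kappa\Phi]+o(\mathcal E_*). \tag{19}$$

**Step 4: $\mathcal F$ controls the energy.** Consider an edge with both ends in $\mathcal N$, and the move $D=0$, $A=\mathbf e_k$ along it. In a typical state, two mild users collide with probability at least $c$. So this move has probability at least $c\lambda_k$. Its pair $(F,\hat F)$ equals $(f^+,f^-)$ times a common factor that is at least $c$. These edges therefore contribute at most $C\mathcal F$ to $\mathcal E(\mu_0)$. They also contribute at most $\mathcal E_*$, since $\mathcal N\subseteq\Omega$.

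An edge with exactly one end in $\mathcal N$ has energy equal to its single nonzero flow. Such edges contribute at most $CP(\mathcal Z)$ in mild directions and at most $\mathcal H$ in aggressive directions. Thus
$$\mathcal E(\mu_0)\le\min(C\mathcal F,\mathcal E_*)+o(\mathcal E_*).$$
Together with (19), this proves both claims. ∎

### C. Proof of Proposition 4

By Propositions 2 and 3, $\Gamma_r(\mu_0)\le C\sqrt r\,\mathcal E_*$.

**Step 1: a pointwise estimate.** On $\mathcal N$, for complex $t$ in any fixed disc,
$$\prod_{k\in U}(1+t\eta_k)=e^{tx}+o(1)=1+O(x_0).$$
This remains true if one or two users are omitted. By Cauchy's estimate, for each fixed $L$, the elementary symmetric polynomial of degree $\ell\ge1$ in these variables is $O(x_0L^{-\ell})$. Also, the empty aggressive users have $\sum(|\eta_i|+|\beta_i|)=o(1)$. Consequently:

(∗) If a polynomial in $\eta$ is symmetric in the mild variables, at most two of which are omitted, then on $\mathcal N$ its monomials containing a mild user or an empty aggressive user sum to $O(x_0)$.

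**Step 2: replacing $\beta$ by $\gamma\eta$.** Changing one variable at a time gives
$$\Psi(\beta)-\Psi(\gamma\eta)=\sum_k(\beta_k-\gamma_k\eta_k)M_k,$$
where $M_k$ has order 1 and does not depend on $q_k$. For any admissible $\nu$, (5) gives
$$\nu[(\beta_k-\gamma_k\eta_k)M_k]=\sum_q(f^--f^+)\frac{\gamma_k\eta_k(q)M_k}{1-m_kZ_k(q)} .$$
By (6), Proposition 1, and $\lambda_k\le\varepsilon$,
$$|\nu[\Psi(\beta)-\Psi(\gamma\eta)]|\le CK\mathcal E(\nu)+C\sqrt{\varepsilon\,\mathcal E(\nu)\Gamma_1(\nu)}, \tag{20}$$
where $K\le C$ bounds $|\eta_k(q)M_k|$ whenever $\nu(q+\mathbf e_k)>0$.

For $\nu=\mu_0$, we may take $K=Cx_0$. Indeed, $\eta_k(q)=o(1)$ if $k$ is mild or $q_k=0$. Otherwise $k$ is aggressive and $q_k+1\ge2$, so all other aggressive users are empty. By (10), $\sum_{j\in U}|\beta_j-I\eta_j|=o(1)$ on $\Omega$, and $\gamma_j=I+O(\varepsilon)$. So $M_k$ is within $o(1)$ of a polynomial covered by (∗), and $M_k=O(x_0)$.

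**Step 3: degrees three and higher.** The polynomial $\Psi(\gamma\eta)-\kappa\Phi-\Pi$ has order 3. Replacing each $\gamma_k$ by $I$ in its coefficients changes it by $\varepsilon$ times a polynomial of order 3. By Proposition 1, this costs $O(\varepsilon\mathcal E_*)$. The resulting polynomial is symmetric.

Write it as $\sum_k\eta_kG_k$ as follows. Share each monomial with only mild variables equally among them. Share every other monomial equally among its aggressive variables. Each $G_k$ has order 2.

For mild $k$, (∗) bounds both $G_k$ and its components $(G_k)_j$ by $Cx_0$. Proposition 1 with $r=\rho$ then gives $\mu_0[G_k^2]\le Cx_0\mathcal E(\mu_0)+o(\mathcal E_*)$. By (6), the mild users contribute at most $C\sqrt{x_0}\,\mathcal E(\mu_0)+o(\mathcal E_*)$.

For aggressive $k$ with $q+\mathbf e_k\in\mathcal N$, at most one other aggressive user is nonempty. So (∗) covers every monomial of $G_k$, and (6) applies with $K=Cx_0$. Moreover, $\sum_{k\in V}\lambda_k\mu_0[G_k^2]\le C\sqrt\varepsilon\,\mathcal E_*$. The aggressive users therefore contribute at most $Cx_0\mathcal E(\mu_0)+o(\mathcal E_*)$. ∎

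### D. Proof of Proposition 5

Assume $\mu\ne0$, and put $c_{jk}=\mu[\eta_j\eta_k]$. Sums over pairs are unordered.

**Step 1: two preliminary bounds.** For $\varepsilon^{1/3}\le r\le1$ and $|t_{jk}|\le1$,
$$\Big|\sum_{\{j,k\}\not\subseteq U_r}t_{jk}c_{jk}\Big|\le Cr^{-1/2}\mathcal E_* . \tag{21}$$
Indeed, the sum has the form $\sum_{i\notin U_r}\mu[\eta_iM_i]$, with $M_i$ of order 1. For $i\notin U_r$ we have $\lambda_i\le\sigma_i/r$ pointwise: use $z_i\ge r\lambda_i$ if queue $i$ is empty, and $\eta_i^2\ge\varepsilon$ otherwise. Now apply (6) and Propositions 1 and 2.

By (2) and item 3) of Proposition 1, $|\sum_{j<k}c_{jk}|\le C\mathcal E_*$. With (21), this gives
$$\Big|\sum_{\{j,k\}\subseteq U}c_{jk}\Big|\le C\rho^{-1/2}\mathcal E_* . \tag{22}$$

**Step 2: entropy of a subset.** We claim that for every $B\subseteq U$,
$$\sum_{\{j,k\}\subseteq B}\kappa_{jk}c_{jk}\ge-C\mathcal E_* . \tag{23}$$

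Let $\bar w=\mathbb E[w_{B^c}\mid Q_B]$, so that $P[(\bar w-1)^2]=P[(\bar w-1)(w_{B^c}-1)]$. Expand
$$w_{B^c}-1=-\sum_{l\in B^c}\eta_l\prod_{j\in B^c,\ j<l}(1-\eta_j)$$
and apply (6) on $\Omega$. This gives $P[(\bar w-1)^2]\le C\mathcal E_*+C\sqrt{\mathcal E_*P[(\bar w-1)^2]}$, and hence $P[(\bar w-1)^2]\le C\mathcal E_*$.

Given $Q_B$, user $k\in B$ departs with probability $m_kZ_kw_{B\setminus\{k\}}\bar w$. Compare this with the reference dynamics in which $\bar w$ is replaced by 1. Since the users are mild, the total reference departure probability is at most $e^{\rho-1}\le1/2$. So the likelihood ratio $L$ of a true move relative to a reference move satisfies $|L-1|\le|\bar w-1|$.

Repeat the proof of Lemma 5 for the marginal law of $Q_B$, using the inequality
$$L\log t\le t-1+(L\log L-L+1)\le t-1+(L-1)^2 .$$
We obtain
$$0\le\mathbb E\log R_0+P[\mathcal R_B]-1+C\mathcal E_*,$$
where $\mathcal R_B$, and $\Psi_B$ below, are (15) and (4) restricted to $B$.

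Take $b_k=1$. Take $a_k=e^{u_k}$ if $\sum_{j\in B}p_jZ_j>11$, and $a_k=1$ otherwise. By (14) and Lemma 2, $\mathbb E\log R_0\le CP(\Omega^c)$. Also, $\mathcal R_B\le C$ everywhere, and $\mathcal R_B=1+\Psi_B(\beta)$ on $\Omega$. Hence $\mu[\Psi_B(\beta)]\ge-C\mathcal E_*$.

The bound (20), which holds for $\Psi_B$ by the same proof, replaces $\beta$ by $\gamma\eta$ at cost $C\mathcal E_*$. Proposition 1 removes the terms of degree at least three at the same cost. This proves (23).

**Step 3: a random subset.** Put $h_j=\gamma_j-I\in[0,\lambda_j]$ and
$$\kappa(h,h')=1-(1-I-h)(1-I-h'),$$
so that $\kappa_{jk}=\kappa(h_j,h_k)$. Define $\psi$ on $[0,\varepsilon]$ by
$$\kappa(h,0)\,(1+\rho\psi(h))=(1+\rho)\kappa .$$
Then $\psi(0)=1$ and $-C/\rho\le\psi'\le-c/\rho$, so $\psi$ takes values in $[0,1]$.

The function $\kappa(h,h')(1+\rho\psi(h)\psi(h'))$ equals $(1+\rho)\kappa$ on both axes. Its mixed derivative is
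$$\rho\,\kappa(h,h')\psi'(h)\psi'(h')+O(1)\in[0,C/\rho].$$
Therefore
$$\kappa_{jk}-\kappa=\rho\kappa-\rho\kappa_{jk}\psi(h_j)\psi(h_k)+\Delta_{jk},\qquad0\le\Delta_{jk}\le C\lambda_j\lambda_k/\rho. \tag{24}$$

Average (23) over the random set $B$ that contains each $j\in U$ independently with probability $\psi(h_j)$. Together with (22) and (24), this gives
$$\sum_{\{j,k\}\subseteq U}(\kappa_{jk}-\kappa)c_{jk}\le C\sqrt\rho\,\mathcal E_*+\sum_{\{j,k\}\subseteq U}\Delta_{jk}c_{jk}.$$

Let $r=\varepsilon^{1/3}$. By (21), the pairs not contained in $U_r$ contribute $o(\mathcal E_*)$ to the last sum. For the other pairs, use that $\eta_j$ is a constant minus $d_j(1-Z_j)$. This gives
$$c_{jk}\le d_jd_k\,\mu(q_j=q_k=0)+\frac{|\mu[\eta_j]\,\mu[\eta_k]|}{\mu[1]} .$$
By (3), (5) and Cauchy–Schwarz, $(\sum_j|\mu[\eta_j]|)^2\le C\mathcal E_*\mu[1]$. Since $\Delta_{jk}\ge0$, these pairs contribute at most
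$$C\rho^{-1}\big(\mathcal G_r(\mu)+\varepsilon^2\mathcal E_*\big)\le C\rho^{-1}\varepsilon^{1/6}\mathcal E_*=o(\mathcal E_*).$$

Finally, by (21), the pairs in $\Pi$ that contain an aggressive user contribute $O(\varepsilon\rho^{-1/2}\mathcal E_*)$. Hence $\mu[\Pi]\le o(\mathcal E_*)$. ∎
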